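\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\hp}{\hat{\phi}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\begin{document}
\title{\textsc{Least Squares Estimates the Gradient of a Smooth Convex Regression Function at the Locally Minimax Rate in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the subdifferentials of the least squares estimator of a convex regression function of $d\ge2$ random covariates. As an estimator of the function, convex least squares is known to be minimax suboptimal in high dimension. We prove that its subgradients nevertheless have mean squared error $O(n^{-2/(d+4)})$, for every $d$, on compact interior sets where the design density is smooth and the regression function is smooth and strongly convex. The bound has no logarithmic factor, and it holds uniformly over neighborhoods on which no estimator does better. On the same sets the function is estimated at the minimax rate when $d\le 7$, and within a logarithmic factor of it when $d=8$. The bias is controlled by moving the covariates along flows that preserve their distribution. The upper bounds extend to the componentwise nonincreasing estimator.
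\end{abstract}

\section{Introduction}
Let $\X\subset\R^d$ be closed and convex with nonempty interior. We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair that satisfies
\begin{equation}\label{model}
Y=\phi(X)+\epsilon ,
\end{equation}
where $X$ takes values in $\X$, the error $\epsilon$ is centered, and $\phi$ is convex but otherwise unknown. The least squares estimator $\hp$ minimizes $\sum_k(Y_k-\psi(X_k))^2$ over all convex $\psi$. It has no tuning parameter, and the quadratic program that computes it returns a subgradient with each fitted value. This paper is about the rate at which these subgradients converge.

Slopes are often the purpose of a convex or concave fit; the gradient of a production function, for example, is the vector of marginal products. For $d=1$ the estimator goes back to \cite{hil} and its consistency to \cite{hp}. Its local behavior, including the rate $n^{-1/5}$ for the derivative, was found by \cite{mam} and \cite{gjw}, and uniform rates by \cite{dfj}. The multivariate quadratic program appears in \cite{kuo}. \cite{ss} proved that $\hp$ converges uniformly on compact subsets of the interior of $\X$, and that so do its subdifferentials when $\phi$ is differentiable; see also \cite{lg}. Their theorems give no rate. The natural benchmarks for the squared error are those for functions with bounded second derivatives: $n^{-4/(d+4)}$ for the function and $n^{-2/(d+4)}$ for its gradient \citep{stone}.

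Risk bounds for a version of the estimator with bounded range were obtained by \cite{hw}. Much of what has been learned since about high dimensions is negative. \cite{kggs} showed that for $d\ge5$ the worst-case risk of convex least squares is $n^{-2/d}$ up to logarithms. For the bounded and Lipschitz versions, \cite{wang} removed the logarithms and showed that the loss is due to bias and persists in the interior. \cite{cz} treated a fixed strongly convex $\phi$ with Lipschitz Hessian, for the bounded estimator on a cube with uniform design and normal errors. They proved that the risk has order $n^{-5/(2d)}$ for $d\ge6$, and has this order up to a factor $n^{o(1)}$ for $d=5$. From dimension seven on, least squares thus misses the benchmark even at a quadratic.

A risk bound for the function gives one for the gradient by interpolation (Lemma \ref{compare} below). In this way the result of Cheng and Zhang gives $n^{-5/(4d)}$, which is the best bound we know of in high dimension. It beats $n^{-2/(d+4)}$ for $d=5,6$ and is polynomially worse for every $d\ge7$. Since their rate is sharp, a better estimate of the global risk cannot close the gap.

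We prove that the subgradients of $\hp$ attain the benchmark in every dimension $d\ge 2$. If $\phi$ is $C^4$ and strongly convex near a compact interior set $K$, and the design density is $C^2$ and positive there, then
\[
\int_K|\nabla\hp-\nabla\phi|^2\,dx=O_{\mathbf P}\bigl(n^{-2/(d+4)}\bigr).
\]
The estimator is that of Seijo and Sen, with no bound on its values or slopes. The domain may be unbounded, and no smoothness is needed away from $K$. The bound is uniform over the convex functions within $\mathbb L_2$ distance $O(n^{-2/(d+4)})$ of $\phi$, and on that set it is the minimax rate. For the function itself we obtain the interior squared error $n^{-4/(d+4)}+n^{-8/(3d)}(\log n)^{16/3}$. This is polynomially smaller than $n^{-5/(2d)}$ for all $d\ge7$.

Our bounds are in mean square over $K$; we do not obtain these rates in the supremum norm or at a prescribed point. We also do not settle whether the function is estimated at the rate $n^{-4/(d+4)}$ when $d\ge9$.

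The difficulty is the bias. That the variance of least squares is well behaved was shown in general settings by \cite{kpr}. To control the bias we move the covariates along a flow $T_t$ that preserves their distribution, keep the errors, and fit again. The new fit has exactly the law of the old one. We pull back the errors of the fits at times $t$ and $-t$ and use them as competitors in the original problem. Neither competitor is convex, but the leading terms of their two violations of convexity cancel. The rest is paid for with the Lagrange multipliers of the quadratic program, which we bound locally. It follows that the bias is almost constant along the flow, so that it contributes very little to the gradient.

The pairing of two opposite deformations is borrowed from proofs of the Mermin--Wagner theorem in statistical mechanics; see \cite{mw}, \cite{fp} and \cite{rich}. In convex regression, \cite{cz} average fits over translations of the sample, pair opposite translations, and use a positive matrix measure that plays the role of our multipliers. Our flows have compact support and preserve the design law. They leave the boundary untouched, and the expected residual sums of squares cancel exactly and never have to be evaluated.

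Section \ref{sec2} recalls the estimator and introduces the multipliers. Section \ref{sec3} gives the assumptions, states the theorems and derives them from six lemmas. These are proved in Section \ref{sec4}. The Appendix has three facts from convex analysis.

\section{Characterization and finite sample properties}\label{sec2}
Components of vectors carry upper indices. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $B(x,r)$ for an open ball, $A^\circ$ for the interior of $A$, and $\|g\|_A=\sup_A|g|$. The subdifferential of a convex function $f$ at $x$ is $\partial f(x)$.

\subsection{The estimator}
For $z\in\R^n$ and $\xi=(\xi_1,\ldots,\xi_n)\in(\R^d)^n$ let
\[
\Delta_{jk}(z,\xi)=z^k-z^j-\langle\xi_j,X_k-X_j\rangle ,
\]
and consider the program
\begin{equation}\label{qp}
\text{minimize }\ \frac12\sum_{k=1}^n(Y_k-z^k)^2\quad\text{subject to }\ \Delta_{jk}(z,\xi)\ge0\ \text{ for all }j,k .
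\end{equation}
We use the following facts from Section 2 of \cite{ss}. All solutions have the same $z$-component $Z_n$, which is the projection of $Y=(Y_1,\ldots,Y_n)$ onto a closed convex cone. The estimator
\[
\hp(x)=\inf\Bigl\{\sum_k\theta^kZ_n^k:\ \theta\ge0,\ \sum_k\theta^k=1,\ \sum_k\theta^kX_k=x\Bigr\}
\]
is a polyhedral convex function that is finite exactly on the convex hull of the design. It satisfies $\hp(X_j)=Z_n^j$, and $\xi_j\in\partial\hp(X_j)$ for every solution of (\ref{qp}). Put
\[
u=\hp-\phi,\qquad \hat\epsilon_k=Y_k-Z_n^k=\epsilon_k-u(X_k),\qquad S=\sum_k\hat\epsilon_k^2 .
\]
Every convex $f$ that is finite on the hull satisfies
\begin{equation}\label{opt}
\sum_k\hat\epsilon_k\,(f-\hp)(X_k)\le0 .
\end{equation}
Since $Z_n$ is a projection, the maps $Y\mapsto Z_n$ and $Y\mapsto Y-Z_n$ are $1$-Lipschitz, and
\begin{equation}\label{crude}
S\le\sum_k\epsilon_k^2,\qquad \sum_ku(X_k)^2\le\sum_k\epsilon_ku(X_k)\le\sum_k\epsilon_k^2 .
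\end{equation}

Suppose $f$ is convex on an open ball inside the hull and equals $\hp$ off a compact subset of the ball. Convexity is a local property, so $f$ remains convex when extended by $\hp$. We call the extension a \emph{local modification} of $\hp$.

\subsection{The multipliers}
\begin{lemma}\label{kkt}
Fix a solution $(Z_n,\xi)$ of (\ref{qp}). There are numbers $\lambda_{jk}\ge0$ such that, for all $z\in\R^n$ and $\tau\in(\R^d)^n$,
\begin{enumerate}[(i)]
\item $\sum_k\hat\epsilon_kz^k=-\sum_{j,k}\lambda_{jk}\Delta_{jk}(z,\tau)$, and $\sum_k\hat\epsilon_kZ_n^k=0$;
\item $|Y-z|^2=S+|z-Z_n|^2+2\sum_{j,k}\lambda_{jk}\Delta_{jk}(z,\tau)$;
\item if $\lambda_{jk}>0$, then $\xi_j\in\partial\hp(y)$ for every $y$ on the segment $[X_j,X_k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constraints are linear, so Karush--Kuhn--Tucker multipliers exist. Stationarity is the first identity in (i). The second follows from it and from $\lambda_{jk}\Delta_{jk}(Z_n,\xi)=0$. Expanding the square gives (ii). For (iii), the affine function $Z_n^j+\langle\xi_j,\cdot-X_j\rangle$ lies below $\hp$ and meets it at $X_j$ and $X_k$. By convexity it meets it along the whole segment.
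\end{proof}

Part (ii) does not require $(z,\tau)$ to be feasible, so it measures the cost of violating convexity. We record the size of the multipliers in the measure
\[
\mu(A)=\sum_{j:\,X_j\in A}\ \sum_k\lambda_{jk}|X_k-X_j|^2 .
\]
The multipliers occur only inside deterministic inequalities and need not be chosen measurably.

\section{Rates of convergence of the least squares estimator}\label{sec3}
Let $N_n(A)$ be the number of design points in $A$. Cubes have sides parallel to the axes, and $aQ$ is the cube $Q$ dilated by $a$ about its center. A \emph{lattice cube} of side $s$ is a translate of $[0,s)^d$ by an element of $s\mathbb Z^d$. For a convex function $f$ and a point $x$ where $\phi$ is differentiable, let
\[
\gamma_f(x)=\sup\{|\xi-\nabla\phi(x)|:\xi\in\partial f(x)\}
\]
if $f$ is finite near $x$, and $\gamma_f(x)=\infty$ otherwise. We abbreviate $\gamma=\gamma_{\hp}$.

\subsection{Stochastic design}
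Throughout, $d\ge2$ and the following conditions hold.
\begin{enumerate}
\item[(A1)] The observations are i.i.d.\ from (\ref{model}) and $\phi:\X\to\R$ is convex. The law $\nu$ of $X$ has a density $p$ that is positive almost everywhere on $\X$.
\item[(A2)] The error is independent of $X$ and has mean zero and variance $\sigma^2>0$. It has the form $\epsilon=G(W)$, with $W$ standard normal and $G$ Lipschitz.
\item[(A3)] On an open set $\mathcal U\subset\X^\circ$, the function $\phi$ is $C^4$ with positive definite Hessian, and $p$ is $C^2$ and positive.
\end{enumerate}
Normal and uniform errors satisfy (A2), and every error that satisfies it is sub-Gaussian.

\subsection{Main results}
Let $K\subset\mathcal U$ be compact. Positive constants $c,C$ may depend on $\phi$, on the laws of $X$ and $\epsilon$, and on the compact sets involved, but not on $n$.

\begin{thm}\label{t1}
Under (A1)--(A3),
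\[
\E\int_K\bigl(1\wedge\gamma(x)^2\bigr)\,dx+\E\,\frac1n\sum_{X_j\in K}\bigl(1\wedge\gamma(X_j)^2\bigr)\le Cn^{-2/(d+4)} .
\]
\end{thm}

The second term covers the vectors $\xi_j$ of every solution of (\ref{qp}). Some truncation is necessary, because with positive probability $K$ is not inside the hull of the design. By Lemma \ref{sup} the truncation is inactive with probability tending to one.

The next theorem gives the sense in which the rate is optimal. For an estimator $v$ of the gradient and a convex $\psi:\X\to\R$, let
\[
R_n(v,\psi)=\E_\psi\int_K\bigl(1\wedge|v(x)-\nabla\psi(x)|^2\bigr)\,dx .
\]
Here $\E_\psi$ refers to model (\ref{model}) with $\psi$ in place of $\phi$, and the integrand is $1$ where $v$ is undefined.

\begin{thm}\label{t2}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item For every convex $\psi:\X\to\R$, with $C$ independent of $\psi$,
\[
R_n(\nabla\hp,\psi)\le C\bigl(n^{-2/(d+4)}+\|\psi-\phi\|_{\mathbb L_2(\nu)}\bigr).
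\]
\item Suppose the errors are normal and $K^\circ\ne\emptyset$. Fix $b>0$ and let $\mathcal N_n$ be the set of convex $\psi$ with $\|\psi-\phi\|_{\mathbb L_2(\nu)}\le bn^{-2/(d+4)}$. Then for large $n$, with constants that may depend on $b$,
\[
cn^{-2/(d+4)}\le\inf_v\sup_{\psi\in\mathcal N_n}R_n(v,\psi)\le\sup_{\psi\in\mathcal N_n}R_n(\nabla\hp,\psi)\le Cn^{-2/(d+4)} .
\]
\end{enumerate}
\end{thm}

Our last theorem concerns the function itself.

\begin{thm}\label{t3}
Under (A1)--(A3),
\[
\E\int_K\bigl(1\wedge(\hp-\phi)^2\bigr)\,dx\le C\bigl(n^{-4/(d+4)}+n^{-8/(3d)}(\log n)^{16/3}\bigr).
\]
\end{thm}

The first term dominates for $d\le7$, and the two powers of $n$ coincide for $d=8$.

\subsection{Proof of the main results}
By a finite covering, we may assume that $K$ is a closed cube inside an open cube $U$ whose closure lies in $\mathcal U$. Fix $0<\kappa\le\Lambda$ with $\kappa I\le\nabla^2\phi\le\Lambda I$ on $U$. We always take $n$ large. Put
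\[
h=n^{-1/(d+4)},\qquad \rho=n^{-1/\max(d+4,\,2d)}\log n,\qquad \vartheta=\min(1/2,\,2/d).
\]
Then $nh^d=h^{-4}$, $\rho\ge h\log n$, and for some $c_0>0$,
\begin{equation}\label{gap}
\rho^4\le h^2n^{-c_0}.
\end{equation}
The equation $r^2=(nr^d)^{-\vartheta}$ is solved by $r=\rho/\log n$, and $d\vartheta\le2$. Hence
\begin{equation}\label{scales}
(nr^d)^{-\vartheta}\log n\le\frac{r^2}{\log n}\ \text{ if } r\ge\rho,\qquad
r^2(nr^d)^{-\vartheta}\log n=O(\rho^4)\ \text{ if } r=O(\rho).
\end{equation}

A statement holds \emph{with overwhelming probability} (w.o.p.) if it holds outside events of probability $O(n^{-A})$ for every $A$. Such events will only be used with random variables bounded by $n^C(1+\sum_k\epsilon_k^2)$, as in (\ref{crude}). Their contribution to an expectation is then $O(n^{-A})$ for every $A$, and we call it negligible.

\medskip
\noindent{\it Proof of Theorem \ref{t1}.} The argument has seven steps.

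\medskip
\noindent{\bf Step I:} We need the consistency theorem of \cite{ss} with a bound on the probability of failure.

\begin{lemma}\label{cons}
For every compact $K\subset\X^\circ$ and $\delta>0$, we have $\|u\|_K\le\delta$ w.o.p.
\end{lemma}

\noindent{\bf Step II:} A local modification cannot correlate much with the errors. This gives a first, crude, uniform rate.

\begin{lemma}\label{noise}
W.o.p., the following hold for all $z$ and $r\ge h$ with $B(z,2r)\subset U$.
\begin{enumerate}[(i)]
\item $cnr^d\le N_n(B(z,r))\le Cnr^d$.
\item If $f_1,f_2$ are convex on $B(z,2r)$, bounded there by $A$ in absolute value, and equal outside $B(z,r)$, then
\[
\Bigl|\sum_{X_i\in B(z,r)}\epsilon_i(f_1-f_2)(X_i)\Bigr|\le CA(nr^d)^{1-\vartheta}\log n .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{sup}
For every compact $K\subset U$, w.o.p.\ $\|u\|_K\le\rho^2$ and $\|\gamma\|_K\le C\rho$.
\end{lemma}

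For $d\ge4$ this bounds the gradient error by $Cn^{-1/(2d)}\log n$. The rest of the proof improves $\rho$ to $h$.

\medskip
\noindent{\bf Step III:} The measure $\mu$ has density $O(n\rho^4)$ at every scale at which the fit still resembles a strongly convex function.

\begin{lemma}\label{mult}
Let $K\subset U$ be compact and $C_0\geq1$. W.o.p., the following hold.
\begin{enumerate}[(i)]
\item If $\lambda_{jk}>0$ and one of $X_j,X_k$ lies in $K$, then $|X_j-X_k|\le C\rho$.
\item Let $z\in K$ and $h\le r\le C_0\rho$. If $\gamma(y)\le\frac\kappa8\max(r,|y-z|)$ for all $y\in B(z,10r)$, then $\mu(B(z,r))\le Cn\rho^4r^d$, where $C$ may depend on $C_0$.
\item $\mu(K\cap B(z,r))\le Cn\rho^4r^d$ for all $z$ and all $r\ge\rho$.
\end{enumerate}
\end{lemma}

\noindent{\bf Step IV:} We construct the flows. Choose closed cubes $K\subset K_1\subset K_2\subset K_3\subset U$, each in the interior of the next. Let $\chi$ be smooth, supported in $K_1^\circ$, and equal to $1$ near $K$. For $\alpha\in\R^d$ define a $C^2$ vector field, zero outside $K_1$, by
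\[
V_\alpha^k(x)=\frac1{(d-1)\,p(x)}\sum_{l=1}^d\frac{\partial}{\partial x^l}\Bigl[\chi(x)\bigl(\alpha^kx^l-\alpha^lx^k\bigr)\Bigr].
\]
The bracket is antisymmetric in $(k,l)$, so $\mathrm{div}(pV_\alpha)=0$. Hence the flow $T_t^\alpha$ of $V_\alpha$ preserves $\nu$. It fixes every point outside $K_1$. Near $K$ we have $V_\alpha=\alpha/p$, so there the flow moves points along straight lines in the direction $\alpha$.

For $T=T^\alpha_t$, the sample $(TX_i,\phi(TX_i)+\epsilon_i)_{i\le n}$ has the same law as the original one. Let $u^T$ be its least squares estimator minus $\phi$. For compact $F\subset U$ define
\[
e_n(F)=\Bigl(\E\int_F(1\wedge\gamma^2)\,dx\Bigr)^{1/2}.
\]
The next lemma is the key to the proof. It says that the error of the fit travels with the covariates.

\begin{lemma}\label{flow}
For all $\alpha\in[-1,1]^d$ and $t\in[h,1]$, with $T=T_t^\alpha$,
\[
\E\,\frac1n\sum_{i=1}^n\bigl(u^T(TX_i)-u(X_i)\bigr)^2\le C\rho^4\,t\,\bigl(t+e_n(K_3)\bigr).
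\]
\end{lemma}

\noindent{\bf Step V:} Local sums of the fit fluctuate no more than local sums of the errors, up to a constant. We have no control of the fit near the boundary of $\X$, so we condition on the data there. Let $\mathcal G$ be the $\sigma$-algebra generated by the set $I=\{i:X_i\in K_1\}$ and the pairs $(X_i,\epsilon_i)$ with $i\notin I$.

\begin{lemma}\label{var}
For every Borel set $A\subset K_1$,
\[
\E\,\Var\Bigl(\sum_{X_i\in A}u(X_i)\Bigm|\mathcal G\Bigr)\le C\bigl(n\nu(A)+1\bigr).
\]
\end{lemma}

Theorem 4 of \cite{wang} is an unconditional bound of this kind for Lipschitz regression, also proved by leaving one observation out.

\medskip
\noindent{\bf Step VI:} We compare neighboring local averages. Let $\mathcal Q$ be the family of lattice cubes of side $h$ that meet $K$. For $A\subset K_1$ with $\nu(A)>0$ put
\[
M(A)=\frac1{n\nu(A)}\sum_{X_i\in A}u(X_i),\qquad m(A)=\E\bigl(M(A)\mid\mathcal G\bigr).
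\]
Let $T=T_t^\alpha$ be as in Lemma \ref{flow}. It fixes the points outside $K_1$ and preserves $\nu$ on $K_1$, so the original and moved samples have the same law given $\mathcal G$. Therefore
\[
m(TQ)-m(Q)=\E\Bigl(\frac1{n\nu(Q)}\sum_{X_i\in Q}\bigl(u^T(TX_i)-u(X_i)\bigr)\Bigm|\mathcal G\Bigr),\qquad Q\in\mathcal Q .
\]
W.o.p.\ $N_n(Q)\le2n\nu(Q)$ for all $Q\in\mathcal Q$. The Jensen and Cauchy--Schwarz inequalities and Lemma \ref{flow} now give
\begin{equation}\label{bias}
\sum_{Q\in\mathcal Q}h^d\,\E\bigl(m(TQ)-m(Q)\bigr)^2\le C\rho^4t\bigl(t+e_n(K_3)\bigr).
\end{equation}

Take $t=(1+3\|p\|_U)h$ and write $Q_\alpha=T_t^\alpha Q$ for $\alpha\in\{-1,1\}^d$. Let $A$ be any of the sets $Q$ or $Q_\alpha$. Then $N_n(A)$ is binomial with mean of order $h^{-4}$. Let $\Omega_n$ be the event that all these counts are within a factor $2$ of their means and that $\|u\|_{K_1}\le1$. It holds w.o.p. On $\Omega_n$, the average $\bar u(A)$ of $u$ over the design points in $A$ satisfies
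\[
|\bar u(A)-M(A)|\le\Bigl|\frac{N_n(A)}{n\nu(A)}-1\Bigr| .
\]
Together with Lemma \ref{var}, this gives
\begin{equation}\label{fluct}
\E\,\ind_{\Omega_n}\bigl(\bar u(A)-m(A)\bigr)^2\le Ch^4 .
\end{equation}
Set $a_Q=h^2+\max_\alpha|\bar u(Q_\alpha)-\bar u(Q)|$. By (\ref{gap}), (\ref{bias}) and (\ref{fluct}),
\begin{equation}\label{aq}
\E\,\ind_{\Omega_n}\sum_{Q\in\mathcal Q}h^da_Q^2\le Ch^4\Bigl(1+n^{-c_0}\,\frac{e_n(K_3)}h\Bigr).
\end{equation}

\noindent{\bf Step VII:} Convexity turns (\ref{aq}) into a bound on subgradients. Work on $\Omega_n$, and let $x_Q$ be the center of $Q$. The function
\[
f(x)=u(x)+\tfrac\Lambda2|x-x_Q|^2-\bar u(Q)
\]
is convex on $U$. The map $T_t^\alpha$ moves each point of $Q$ by $s\alpha$ for some $s\in[3h,Ch]$. So $Q_\alpha$ contains a design point $y_\alpha$ with $f(y_\alpha)\le Ca_Q$ and $\alpha^k(y_\alpha-x_Q)^k\ge5h/2$ for all $k$. Also, $Q$ contains a design point where $f\ge0$. Lemma \ref{corner} gives
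\begin{equation}\label{cube}
\|\gamma\|_Q\le Ca_Q/h,\qquad \|u-\bar u(Q)\|_Q\le Ca_Q .
\end{equation}
With (\ref{aq}) we obtain
\[
\frac{e_n(K)^2}{h^2}\le C\Bigl(1+n^{-c_0}\,\frac{e_n(K_3)}h\Bigr).
\]

This holds for every closed cube $K\subset U$, with a larger cube $K_3\subset U$ that depends on $K$. Suppose that $e_n(K)=O(hn^\eta)$ for all closed cubes $K\subset U$, as is trivially the case for $\eta=1$. Then the same is true with $\max(0,(\eta-c_0)/2)$ in place of $\eta$. After finitely many repetitions we reach $\eta=0$. Hence $e_n(K)=O(h)$ for all such cubes, and the right side of (\ref{aq}) is $O(h^4)$. The bound for the sum over design points follows from (\ref{aq}) and (\ref{cube}), since $N_n(Q)\le Cnh^d$ on $\Omega_n$. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{t2}.} (i) Let $\delta=\|\psi-\phi\|_{\mathbb L_2(\nu)}$ and $s=2h+\sqrt\delta$. The loss is bounded, so we may assume that $s$ is less than a small constant. Let $\hat\psi_n$ and $\hp$ be the fits to the responses $\psi(X_i)+\epsilon_i$ and $\phi(X_i)+\epsilon_i$. Projections are $1$-Lipschitz, so
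\[
\E\,\frac1n\sum_i(\hat\psi_n-\hp)^2(X_i)\le\delta^2 .
\]
On the events of Lemmas \ref{noise}(i) and \ref{sup}, which do not involve $\psi$, apply Lemma \ref{compare} with $f_1=\hat\psi_n$, $f_2=\hp$ and $\pi$ the empirical law of the design. By Theorem \ref{t1},
\[
\E\int_K\bigl(1\wedge\gamma_{\hat\psi_n}^2\bigr)\le C(s^2+h^2+\delta^2/s^2)\le Cs^2 .
\]
The same lemma with $f_1=\psi$, $f_2=\phi$ and $\pi=\nu$ gives $\int_K\gamma_\psi^2\le Cs^2$. Now use $|\nabla\hat\psi_n-\nabla\psi|\le\gamma_{\hat\psi_n}+\gamma_\psi$.

(ii) Only the first inequality remains, and it follows from Assouad's method (see \citealp{tsy}, Section 2.7). Choose $J\ge ch^{-d}$ disjoint balls $B(x_l,h)$ in $K$. Let $g\neq0$ be smooth with support in $B(0,1)$, and set
\[
\psi_\omega=\phi+ah^2\sum_{l=1}^J\omega^l\,g\bigl((\cdot-x_l)/h\bigr),\qquad\omega\in\{0,1\}^J .
\]
For a small constant $a$, all these functions are convex and lie in $\mathcal N_n$. Let $\omega,\omega'$ differ only in coordinate $l$. The Kullback--Leibler divergence between the two sample laws is at most $Ca^2nh^{d+4}=Ca^2$, so their total variation distance is at most $1/2$ for small $a$. For any $v$, the two losses on $B(x_l,h)$ add up to at least $\frac14\int|\nabla\psi_\omega-\nabla\psi_{\omega'}|^2=ch^{d+2}$. Averaging over $\omega$ and summing over $l$ bounds the maximal risk below by $cJh^{d+2}\ge ch^2$. \hfill$\square$

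\medskip
\noindent{\it Proof of Theorem \ref{t3}.} By (\ref{fluct}), (\ref{aq}) and (\ref{cube}), it suffices to show that
\begin{equation}\label{goal}
\sum_{Q\in\mathcal Q}h^d\,\E\,m(Q)^2\le C(h^4+\rho^{16/3}).
\end{equation}
Indeed, $\rho^{16/3}$ is the second term of the theorem if $d\ge4$, and it is $o(h^4)$ if $d<4$.

Now take $t=\rho^{2/3}$. Let $\Pi$ be a smooth probability density supported in $[-1,1]^d$, and put $\tilde m(Q)=\int m(T_t^\alpha Q)\Pi(\alpha)\,d\alpha$. By (\ref{bias}) and Theorem \ref{t1},
\begin{equation}\label{smooth}
\sum_{Q\in\mathcal Q}h^d\,\E\bigl(\tilde m(Q)-m(Q)\bigr)^2\le C\rho^4t^2 .
\end{equation}
Moreover $\tilde m(Q)=\E\bigl(n^{-1}\sum_iu(X_i)w(X_i)\mid\mathcal G\bigr)$, where
\[
w(y)=\frac1{\nu(Q)}\int\ind\{T_{-t}^\alpha y\in Q\}\,\Pi(\alpha)\,d\alpha .
\]
This weight vanishes outside $B(x_Q,Ct)$. For $y$ in that ball and $x\in Q$, the relation $x=T^\alpha_{-t}y$ is equivalent to
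\[
\alpha=\frac{y-x}t\int_0^1p\bigl(x+s(y-x)\bigr)\,ds .
\]
The right side equals $p(x_Q)(y-x)/t+O(t)$, and its Jacobian determinant in $x$ has absolute value $(p(x_Q)/t)^d(1+O(t))$. Changing variables, we find $|w-w_0|\le Ct^{1-d}$, where
\[
w_0(y)=\frac{p(x_Q)^d}{t^d\,\nu(Q)}\int_Q\Pi\Bigl(\frac{p(x_Q)(y-x)}t\Bigr)\,dx .
\]
The function $w_0$ also vanishes outside $B(x_Q,Ct)$, with $|w_0|\le Ct^{-d}$ and $|\nabla^2w_0|\le Ct^{-d-2}$.

Apply Lemma \ref{kkt}(i) with $z^k=w_0(X_k)$ and $\tau_j=\nabla w_0(X_j)$. By Lemma \ref{mult}(i) and (iii), w.o.p.\ $|\sum_k\hat\epsilon_kw_0(X_k)|\le Cn\rho^4t^{-2}$. Since $u(X_i)=\epsilon_i-\hat\epsilon_i$, Lemmas \ref{noise}(i) and \ref{sup} then give, w.o.p.,
\[
\Bigl|\frac1n\sum_iu(X_i)w(X_i)\Bigr|\le\Bigl|\frac1n\sum_i\epsilon_iw_0(X_i)\Bigr|+C\rho^4t^{-2}+C\rho^2t .
\]
The first term on the right has second moment at most $C/(nt^d)\le Ch^4$. The other two are $C\rho^{8/3}$. So $\E\,\tilde m(Q)^2\le C(h^4+\rho^{16/3})$, and (\ref{smooth}) gives (\ref{goal}). \hfill$\square$

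\subsection{The componentwise nonincreasing case}
\cite{ss} also define an estimator for convex, componentwise nonincreasing functions. One adds the constraints $\xi_j\le0$ to (\ref{qp}) and takes the largest convex nonincreasing function with the resulting fitted values. Suppose that $\phi$ is convex and nonincreasing on $\R^d$ and that its partial derivatives are negative on $\mathcal U$. Then Theorems \ref{t1}, \ref{t2}(i) and \ref{t3} hold for this estimator. The fitted vector is still a projection onto a closed convex cone that contains $(\phi(X_k))_k$, and only two points in the proofs need attention.

First, (\ref{opt}) is now available only for nonincreasing $f$, but we apply it only to local modifications. On a line parallel to an axis, a local modification is convex and agrees with a nonincreasing function far in the positive direction. It is therefore nonincreasing.

Second, the new constraints have multipliers $\eta_j\in[0,\infty)^d$ with $\langle\eta_j,\xi_j\rangle=0$. These add $\sum_j\langle\eta_j,\tau_j\rangle$ to the right side of the first identity in Lemma \ref{kkt}(i), and subtract twice that sum from the right side of (ii). By Lemma \ref{sup}, w.o.p.\ $\eta_j=0$ whenever $X_j$ lies in a given compact subset of $U$. At the other design points we use $\tau_j=\xi_j$ in the proof of Lemma \ref{mult} and $\tau_j=0$ in that of Theorem \ref{t3}, so the extra term vanishes. In the proof of Lemma \ref{flow} we use $\tau_j\le0$ at those points, and the extra term only strengthens inequality (\ref{mw}) below.

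\section{Proofs of the lemmas}\label{sec4}
\subsection{Proof of Lemma \ref{cons}}
Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. By (\ref{crude}), $\|u\|_n\le\|\epsilon\|_n\le2\sigma$ w.o.p.

Cover $K$ by lattice cubes $Q$ of a small fixed side $s$. Let $\mathrm{osc}(s)$ be the largest oscillation of $\phi$ on the cubes $7Q$; it tends to $0$ with $s$. By (A1) there is $c_s>0$ such that, w.o.p., every lattice cube inside one of the $7Q$ contains at least $c_sn$ design points. At one of these points $|u|\le c_s^{-1/2}\|u\|_n$. Lemma \ref{corner}, applied to $\hp-\phi(x_Q)$, gives
\begin{equation}\label{toSup}
\|u\|_K\le4\bigl(c_s^{-1/2}\|u\|_n+\mathrm{osc}(s)\bigr),
\end{equation}
and it bounds the subgradients of $\hp$ on $K$ by a constant.

So w.o.p.\ the restriction of $u$ to $K$ belongs to a fixed class of uniformly bounded, uniformly Lipschitz functions. This class is totally bounded in the supremum norm. A finite net and the sub-Gaussian tail bound show that $|\langle\epsilon,u\ind_K\rangle_n|\le\eta$ w.o.p., for every $\eta>0$.

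Apply this to a compact $F\subset\X^\circ$ with $\nu(F^c)\le\eta^2$. W.o.p.\ $\|\epsilon\ind_{F^c}\|_n\le2\sigma\eta$, and then (\ref{crude}) gives $\|u\|_n^2\le\eta+4\sigma^2\eta$. The lemma follows from (\ref{toSup}) on choosing first $s$ and then $\eta$ small. \hfill$\square$

\subsection{Proof of Lemma \ref{noise}}
Consider the lattice cubes $Q$ with $2Q\subset U$ whose side $s$ is a power of $2$ and at least $h/(8\sqrt d)$. Their number is polynomial in $n$. W.o.p., for each of them, $N=N_n(Q)$ is of order $ns^d$ and $\sum_{X_i\in Q}|\epsilon_i|\le CN$.

Let $\mathcal F$ be the class of restrictions to $Q$ of convex functions on $2Q$ that are bounded by $1$. After rescaling $Q$ to the unit cube, these functions are uniformly Lipschitz. By \cite{bro}, $\mathcal F$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-d/2})$ elements.

Condition on the design and chain along such nets with $\delta=2^{-l}$, $0\le l\le J$, where $2^{-J}$ is of order $N^{-\vartheta}$. Use the sub-Gaussian tail bound and a union bound at each level. Outside an event of probability at most $2(J+1)e^{-(\log n)^2}$,
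\[
\sup_{f\in\mathcal F}\Bigl|\sum_{X_i\in Q}\epsilon_if(X_i)\Bigr|\le2^{-J}\sum_{X_i\in Q}|\epsilon_i|+C\sqrt N\sum_{l=0}^J2^{-l}\bigl(2^{ld/4}+\log n\bigr).
\]
So w.o.p.\ the left side is at most $CN^{1-\vartheta}\log n$ for all the cubes at once.

Given $B(z,r)$, take $s$ with $r/(8\sqrt d)<s\le r/(4\sqrt d)$. The ball contains one lattice cube of side $s$ and meets a bounded number of them, whose doubles lie in $B(z,2r)$. Both assertions follow. \hfill$\square$

\subsection{Proof of Lemma \ref{sup}}
Let $F\subset U$ be a closed cube with $K\subset F^\circ$. We work on the event of Lemma \ref{noise} and on the event $\|u\|_F\le\delta$, where the constant $\delta$ is chosen below. Put $C_1=16+\Lambda/2$ and fix $\beta\in(0,1)$ with $2\beta+C_1\sqrt\beta\le\kappa/8$.

Suppose $|u(x_0)|>\rho^2$ for some $x_0\in K$. Let $z$ maximize $|u(x)|-\beta|x-x_0|^2$ over $F$, and put $r=|u(z)|^{1/2}$. Then $\rho\le r\le\sqrt\delta$ and $\beta|z-x_0|^2\le r^2$. By maximality,
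\begin{equation}\label{growth}
|u(y)|\le2r^2+2\beta|y-z|^2,\qquad y\in F .
\end{equation}
All points used below lie within $Cr$ of $x_0$, with $C$ independent of $\delta$. We choose $\delta$ so small that they lie in $F^\circ$.

With $s=r+\sqrt\beta\,|y-z|$, (\ref{growth}) gives $|u|\le8s^2$ on the closed ball of radius $s$ about $y$. Lemma \ref{semi}(i) then yields
\begin{equation}\label{growth2}
\gamma(y)\le C_1\bigl(r+\sqrt\beta\,|y-z|\bigr).
\end{equation}
By (\ref{growth}), (\ref{growth2}) and the choice of $\beta$, there is a constant $L$ such that
\begin{equation}\label{far}
|u(y)|+\gamma(y)|y-z|<\tfrac\kappa2|y-z|^2\qquad\text{for }Lr\le|y-z|\le2Lr .
\end{equation}

We use two local modifications $f$ of $\hp$. Each lives on a ball of radius of order $r$, on which $f$ and $\hp$ are within $Cr^2$ of a tangent plane of $\phi$. Lemma \ref{noise}(ii) and (\ref{scales}) therefore give, in both cases,
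\begin{equation}\label{small}
\Bigl|\sum_i\epsilon_i(f-\hp)(X_i)\Bigr|\le\frac{Cnr^{d+4}}{\log n}.
\end{equation}

\emph{Raising the fit.} Fix $\theta\in(0,1)$. We claim that $u\ge-\theta r^2$ on $B(z,2Lr)$ when $n$ is large. Suppose that $u(z')<-\theta r^2$ at a point $z'$ of this ball. The function
\[
q(y)=\phi(y)-\tfrac\theta2r^2-\tfrac\kappa2|y-z'|^2
\]
is convex on $U$. Since $4\beta\le\kappa/4$, (\ref{growth}) shows that $q<\hp$ for $L'r\le|y-z'|\le 2L'r$, where $L'$ is a constant. So $f=\max(\hp,q)$ on $B(z',2L'r)$ defines a local modification.

Let $g=f-\hp\ge0$. Where $g>0$ we have $u<-\theta r^2/2$. By (\ref{growth2}), $g\ge\theta r^2/4$ on $B(z',c\theta r)$. Hence (\ref{opt}) and Lemma \ref{noise}(i) give
\[
-\sum_i\epsilon_ig(X_i)\ge-\sum_iu(X_i)g(X_i)\ge c\,\theta^{d+2}nr^{d+4}.
\]
This contradicts (\ref{small}) and proves the claim. In particular, $u(z)=r^2$.

\emph{Lowering the fit.} Let $f$ be the largest convex function on $B(z,2Lr)$ with $f\le\hp$ and $f(z)\le\phi(z)$. If $Lr\le|y-z|<2Lr$, a supporting plane of $\hp$ at $y$ has value at most
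\[
\phi(z)-\tfrac\kappa2|y-z|^2+|u(y)|+\gamma(y)|y-z|<\phi(z)
\]
at $z$, by (\ref{far}). Thus $f(y)=\hp(y)$, and $f$ defines a local modification.

The claim shows that $f\ge\phi-\theta r^2$. Hence $|f-\phi|\le Cr^2$ on $B(z,2Lr)$, and $f-\phi$ is $Cr$-Lipschitz on $B(z,Lr)$ by Lemma \ref{semi}(i). These constants do not depend on $\theta$. The function $g=\hp-f$ satisfies $0\le g\le Cr^2$ and $g(z)\ge r^2$, so $g\ge r^2/2$ on $B(z,cr)$. Also $u\ge g-\theta r^2$ on $B(z,2Lr)$. By (\ref{opt}),
\[
\sum_i\epsilon_ig(X_i)\ge\sum_iu(X_i)g(X_i)\ge\sum_ig(X_i)^2-\theta r^2\sum_ig(X_i)\ge(c-C\theta)\,nr^{d+4}.
\]
For small $\theta$ this contradicts (\ref{small}). We conclude that $\|u\|_K\le\rho^2$.

To bound $\gamma$, apply this conclusion on a slightly larger compact set and use Lemma \ref{semi}(i) with $s=\rho$. \hfill$\square$

\subsection{Proof of Lemma \ref{mult}}
We work on the events of Lemma \ref{noise} and of Lemma \ref{sup} for a compact neighborhood of $K$ in $U$. If $\lambda_{jk}>0$, any two points $x,y\in U$ of the segment $[X_j,X_k]$ share the subgradient $\xi_j$, by Lemma \ref{kkt}(iii). Hence
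\begin{equation}\label{short}
\kappa|x-y|\le|\nabla\phi(x)-\nabla\phi(y)|\le\gamma(x)+\gamma(y).
\end{equation}
Since $\gamma\le C\rho$ near $K$, this proves (i).

For (ii), let $X_j\in B(z,r)$ and $\lambda_{jk}>0$. If the segment contained a point $y$ at distance $r$ from $X_j$, then (\ref{short}) would give $\kappa r\le3\kappa r/8$. So $X_k\in B(z,2r)$. Define
\[
q(y)=\phi(y)+u(z)+2\kappa r^2-\tfrac\kappa4|y-z|^2 ,
\]
so that $\nabla^2q\ge\frac\kappa2I$. The hypothesis on $\gamma$ implies
\[
|u(y)-u(z)|\le\tfrac\kappa8\max(r,|y-z|)\,|y-z|,\qquad y\in B(z,10r).
\]
It follows that $q>\hp$ on $B(z,2r)$ and that $q<\hp$ for $4r<|y-z|<10r$. Thus $f=\max(\hp,q)$ on $B(z,10r)$ defines a local modification, and $g=f-\hp$ lies between $0$ and $Cr^2$.

Let $\zeta^k=f(X_k)$. Put $\tau_j=\nabla q(X_j)$ if $g(X_j)>0$, and $\tau_j=\xi_j$ otherwise. Each $\tau_j$ is a subgradient of $f$ at $X_j$, so all $\Delta_{jk}(\zeta,\tau)$ are nonnegative. For the pairs considered above, $\Delta_{jk}(\zeta,\tau)\ge\frac\kappa4|X_k-X_j|^2$. By Lemma \ref{kkt}(i),
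\[
\tfrac\kappa4\,\mu(B(z,r))\le-\sum_k\hat\epsilon_kg(X_k)=-\sum_k\epsilon_kg(X_k)+\sum_ku(X_k)g(X_k).
\]
On $B(z,10r)$, both $f$ and $\hp$ are within $Cr^2$ of $\hp(z)+\langle\nabla\phi(z),\cdot-z\rangle$. By Lemma \ref{noise}, the bound $|u|\le\rho^2$ and (\ref{scales}), the right side is at most
\[
Cr^2(nr^d)^{1-\vartheta}\log n+Cnr^{d+2}\rho^2\le Cn\rho^4r^d .
\]

For (iii), choose $C_0$ so large that Lemma \ref{sup} implies the hypothesis of (ii) for $r=C_0\rho$ and all $z\in K$. For any $r\ge\rho$, the set $K\cap B(z,r)$ is covered by at most $C(r/\rho)^d$ balls of radius $C_0\rho$ centered in $K$. \hfill$\square$

\subsection{Proof of Lemma \ref{flow}}
Write $T_\pm=T^\alpha_{\pm t}$. The objects $u^\pm$, $\gamma^\pm$, $\xi^\pm$ and $S^\pm$ belong to the sample moved by $T_\pm$. We work on the event that Lemma \ref{sup} holds on $K_3$ for all three samples and Lemma \ref{mult} holds on $K_2$ for the original one. The samples have the same law, so this event holds w.o.p.\ uniformly in $\alpha$ and $t$. On $K_3$ put
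\[
\Gamma(y)=\gamma(y)+\gamma^+(T_+y)+\gamma^-(T_-y)\le C\rho .
\]

\emph{Two competitors.} Let $z_\pm^k=\phi(X_k)+u^\pm(T_\pm X_k)$. Then $|Y-z_\pm|^2=S^\pm$, and our aim is to bound $n^{-1}\E|z_+-Z_n|^2$. For $X_j\in U$ set
\[
g_j^\pm=\xi_j^\pm-\nabla\phi(T_\pm X_j),\qquad \tau_j^\pm=\nabla\phi(X_j)+DT_\pm(X_j)^{\top}g_j^\pm ,
\]
and set $\tau_j^\pm=\xi_j^\pm$ otherwise. Note that $\tau^\pm_j=\xi^\pm_j$ whenever $X_j\notin K_1$.

If neither $X_j$ nor $X_k$ lies in $K_1$, then $\Delta_{jk}(z_\pm,\tau^\pm)\ge0$, because this is a constraint of the moved problem. For any other pair with $\lambda_{jk}>0$, both $x=X_j$ and $x'=X_k$ lie in $K_2$, by Lemma \ref{mult}(i). Write
\[
D_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle .
\]
The constraint of the moved problem reads
\[
u^\pm(T_\pm x')-u^\pm(T_\pm x)\ge\langle g_j^\pm,T_\pm x'-T_\pm x\rangle-D_\phi(T_\pm x',T_\pm x).
\]
With $H(s)=D_\phi(T^\alpha_sx',T^\alpha_sx)$, it follows that
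\begin{equation}\label{viol}
\Delta_{jk}(z_\pm,\tau^\pm)\ge H(0)-H(\pm t)+\bigl\langle g_j^\pm,\;T_\pm x'-T_\pm x-DT_\pm(x)(x'-x)\bigr\rangle .
\end{equation}
Since $V_\alpha$ is $C^2$, the second derivatives of $T_\pm$ are $O(t)$. The last term of (\ref{viol}) is therefore at least $-Ct\,\Gamma(x)|x'-x|^2$.

Next let $v_s=T^\alpha_sx'-T^\alpha_sx$. For $|s|\le1$, this vector and its first two derivatives in $s$ are $O(|x'-x|)$, because $V_\alpha$ and $(DV_\alpha)V_\alpha$ are Lipschitz. We have
\[
H(s)=\int_0^1(1-a)\,\bigl\langle v_s,\nabla^2\phi(T^\alpha_sx+av_s)\,v_s\bigr\rangle\,da ,
\]
and $\phi$ is $C^4$, so $|H''|\le C|x'-x|^2$. When we add the two inequalities (\ref{viol}), the terms $\mp tH'(0)$ cancel:
\[
\Delta_{jk}(z_+,\tau^+)+\Delta_{jk}(z_-,\tau^-)\ge-Ct\bigl(t+\Gamma(X_j)\bigr)|X_k-X_j|^2 .
\]
Applying Lemma \ref{kkt}(ii) to both competitors and adding, we get
\begin{equation}\label{mw}
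|z_+-Z_n|^2\le S^++S^--2S+Ct\int_{K_2}(t+\Gamma)\,d\mu .
\end{equation}

\emph{Replacing $\mu$ by Lebesgue measure.} We claim that
\begin{equation}\label{leb}
\int_{K_2}(t+\Gamma)\,d\mu\le Cn\rho^4\Bigl(t+\int_{K_3}\Gamma\,dx\Bigr).
\end{equation}
Lemma \ref{mult}(iii) gives $\mu(K_2)\le Cn\rho^4$, so only the integral of $\Gamma$ is at issue. For $x\in K_2$, let $R=R(x)$ be the smallest $r\ge h$ such that
\[
\Gamma(y)\le\tfrac\kappa8\max(r,|y-x|)\qquad\text{for all }y\in K_3 .
\]
Then $R\le C\rho$. We show that
\begin{equation}\label{stop}
R^{d+1}\le C\int_{B(x,2R)}(h+\Gamma)\,dy .
\end{equation}
This is clear if $R\le2h$. Otherwise the defining condition fails for $r=R/2$ at some $y$. Since it holds for $r=R$, we must have $|y-x|<R$ and $\Gamma(y)>\kappa R/16$. One of the three terms of $\Gamma(y)$ then exceeds $\kappa R/48$. Apply Lemma \ref{semi}(ii) to the corresponding fit, at $y$ or at $T_\pm y$. As $T_\pm$ are uniformly bi-Lipschitz, we obtain a subset of $B(y,R)$ of volume at least $cR^d$ on which $\Gamma\ge cR$. This proves (\ref{stop}).

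By the finite Vitali covering lemma, there are design points $x_l\in K_2$, with $R_l=R(x_l)$, such that the balls $B(x_l,2R_l)$ are disjoint and the balls $B(x_l,6R_l)$ cover all design points in $K_2$. On $B(x_l,6R_l)$ we have $\Gamma\le\kappa R_l$, and Lemma \ref{mult}(ii) applies to this ball by the definition of $R_l$. Hence
\[
\int_{K_2}\Gamma\,d\mu\le Cn\rho^4\sum_lR_l^{d+1}\le Cn\rho^4\int_{K_3}(h+\Gamma)\,dx .
\]
Since $h\le t$, (\ref{leb}) follows.

\emph{Taking expectations.} The three samples have the same law, so $\E(S^++S^--2S)=0$. On our event $\Gamma\le1$. A change of variables and the Cauchy--Schwarz inequality show that the expectation of $\int_{K_3}\Gamma$ over this event is at most $Ce_n(K_3)$. By (\ref{crude}), the complementary event contributes negligibly to the expectations of $S$, $S^\pm$ and $|z_+-Z_n|^2$. The lemma now follows from (\ref{mw}) and (\ref{leb}). \hfill$\square$

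\subsection{Proof of Lemma \ref{var}}
The sum $\sum_{X_k\in A}\epsilon_k$ has second moment $\sigma^2n\nu(A)$, so it suffices to treat $R=\sum_{X_k\in A}\hat\epsilon_k$. Let $R^{(i)}$ and $u^{(i)}$ be the analogues of $R$ and $u$ for the sample without its $i$th observation. Given $\mathcal G$, the observations with index in $I$ are independent. The Efron--Stein inequality (\citealp{blm}, Theorem 3.1) gives
\begin{equation}\label{es}
\E\,\Var(R\mid\mathcal G)\le\sum_{i=1}^n\E\,\ind\{X_i\in K_1\}\,(R-R^{(i)})^2 .
\end{equation}

Write $\epsilon_i=G(W_i)$. The function $G$ is continuous and takes both signs, so $[-\delta,\delta]\subset G([-L,L])$ for some $\delta,L>0$. By Lemma \ref{cons}, applied to $n-1$ observations, the event $\{X_i\in K_1,\ |u^{(i)}(X_i)|>\delta\}$ contributes negligibly to (\ref{es}).

Fix all variables except $W_i$, and suppose that $|u^{(i)}(X_i)|\le\delta$. Then $R=F(W_i)$ for a Lipschitz function $F$. Choose $s\in[-L,L]$ with $G(s)=u^{(i)}(X_i)$. If $W_i=s$, the $i$th observation lies on the graph of the fit to the other observations. That fit is then optimal for the full sample, with zero residual at $i$. Hence $F(s)=R^{(i)}$.

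Let $\Phi$ be the standard normal distribution function. Then
\[
\E F(W)-F(s)=\int F'(w)\bigl(\ind\{w>s\}-\Phi(w)\bigr)\,dw ,
\]
and $\int(\ind\{w>s\}-\Phi(w))^2/\Phi'(w)\,dw$ is bounded for $|s|\le L$. The Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality $\Var F(W)\le\E F'(W)^2$ give
\[
\E\bigl(F(W)-F(s)\bigr)^2\le C\,\E F'(W)^2 .
\]
So the right side of (\ref{es}) is at most $C\,\E\sum_i(\partial R/\partial W_i)^2+o(1)$. The residual vector is a $1$-Lipschitz function of $Y$, so $R$ is a $C\sqrt{N_n(A)}$-Lipschitz function of $(W_1,\ldots,W_n)$. The sum of the squared partial derivatives is thus at most $CN_n(A)$, whose expectation is $Cn\nu(A)$. \hfill$\square$

\appendix
\section{Appendix}
\subsection{Results from convex analysis}
We keep the notation $U$, $\Lambda$ and $\gamma_f$ of Section \ref{sec3}. Convex functions may take the value $+\infty$. The first lemma is a quantitative form of the way \cite{ss} bound a convex function by its values at surrounding points.

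\begin{lemma}\label{corner}
Let $Q$ be a cube with center $x_Q$ and side $s$, let $f$ be convex, and let $A\ge0$. Suppose that for each $\alpha\in\{-1,1\}^d$ there is a point $y_\alpha$ with $f(y_\alpha)\le A$ and $\alpha^k(y_\alpha-x_Q)^k\ge5s/2$ for all $k$. Suppose also that $f(y)\ge-A$ for some $y\in Q$. Then $-3A\le f\le A$ on $3Q$, and all subgradients of $f$ on $Q$ have norm at most $4A/s$.
\end{lemma}
\begin{proof}
Let $x\in5Q$ and $v\in\R^d$. If $\alpha$ is the vector of signs of $v$, then $\langle v,y_\alpha-x\rangle\ge0$. So $x$ cannot be strictly separated from the $y_\alpha$, and it lies in their convex hull. Hence $f\le A$ on $5Q$. For $x\in3Q$ we have $2y-x\in5Q$, so $f(x)\ge2f(y)-f(2y-x)\ge-3A$. Finally, if $x\in Q$ and $0\ne\xi\in\partial f(x)$, then $s|\xi|\le f(x+s\xi/|\xi|)-f(x)\le4A$.
\end{proof}

\begin{lemma}\label{semi}
Let $f$ be convex and finite near $y\in U$. Let $\xi\in\partial f(y)$, $g=\xi-\nabla\phi(y)$ and $x\in U$.
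\begin{enumerate}[(i)]
\item $(f-\phi)(x)\ge(f-\phi)(y)+\langle g,x-y\rangle-\frac\Lambda2|x-y|^2$. In particular, if the closed ball of radius $s$ about $y$ lies in $U$ and $|f-\phi|\le A$ on it, then $\gamma_f(y)\le2A/s+\Lambda s/2$.
\item If $\langle g,x-y\rangle\ge\frac12|g||x-y|$, then $\gamma_f(x)\ge\frac12|g|-\Lambda|x-y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality in (i) is the subgradient inequality combined with Taylor's formula for $\phi$. Taking $x=y+sg/|g|$ gives the bound on $\gamma_f(y)$. In (ii) we may assume that $f$ is finite near $x$. For $\xi'\in\partial f(x)$, monotonicity gives $\langle\xi'-\xi,x-y\rangle\ge0$. Therefore $\langle\xi'-\nabla\phi(x),x-y\rangle\ge\langle g,x-y\rangle-\Lambda|x-y|^2$.
\end{proof}

\begin{lemma}\label{compare}
Let $K\subset F^\circ$ and $F\subset U$, where $K$ and $F$ are closed cubes, and let $f_1,f_2$ be convex and finite near $F$. Let $s$ be so small that $9Q\subset F$ for every lattice cube $Q$ of side $s$ that meets $K$. Suppose that a measure $\pi$ gives mass at least $c_1s^d$ to each lattice cube of side $s$ in $F$. Then, with $C$ depending only on $U$, $\Lambda$ and $c_1$,
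\[
\int_K\gamma_{f_1}^2\,dx\le C\Bigl(s^2+\int_F\gamma_{f_2}^2\,dx+s^{-2}\int_F(f_1-f_2)^2\,d\pi\Bigr).
\]
\end{lemma}
\begin{proof}
For each such $Q$ define $A_Q>0$ by
\[
A_Q^2=s^4+s^{2-d}\int_{9Q}\gamma_{f_2}^2\,dx+s^{-d}\int_{7Q}(f_1-f_2)^2\,d\pi .
\]
For $y\in7Q$, integrate the inequality of Lemma \ref{semi}(ii) over the part of its cone within distance $s$ of $y$. This gives $\gamma_{f_2}(y)\le CA_Q/s$. By Lemma \ref{semi}(i), the oscillation of $f_2-\phi$ on $7Q$ is at most $CA_Q$. Each lattice cube in $7Q$ contains a point where $|f_1-f_2|\le CA_Q$. So Lemma \ref{corner} applies, with $A=CA_Q$, to the convex function
\[
f_1-\phi+\tfrac\Lambda2|\cdot-x_Q|^2-(f_2-\phi)(x_Q).
\]
It gives $\|\gamma_{f_1}\|_Q\le CA_Q/s$. Square this, multiply by $s^d$ and sum over $Q$.
\end{proof}

\begin{thebibliography}{}
\bibitem[Boucheron et~al., 2013]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press, Oxford.

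\bibitem[Bronshtein, 1976]{bro} Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. {\em Siberian Math. J.}, 17:393--398.

\bibitem[Cheng and Zhang, 2026]{cz} Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

\bibitem[D{\"u}mbgen et~al., 2004]{dfj} D{\"u}mbgen, L., Freitag, S., and Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. {\em Math. Methods Statist.}, 13:69--81.

\bibitem[Fr{\"o}hlich and Pfister, 1981]{fp} Fr{\"o}hlich, J. and Pfister, C. (1981). On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. {\em Comm. Math. Phys.}, 81:277--298.

\bibitem[Groeneboom et~al., 2001]{gjw} Groeneboom, P., Jongbloed, G., and Wellner, J.~A. (2001). Estimation of a convex function: characterizations and asymptotic theory. {\em Ann. Statist.}, 29:1653--1698.

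\bibitem[Han and Wellner, 2016]{hw} Han, Q. and Wellner, J.~A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

\bibitem[Hanson and Pledger, 1976]{hp} Hanson, D.~L. and Pledger, G. (1976). Consistency in concave regression. {\em Ann. Statist.}, 4:1038--1050.

\bibitem[Hildreth, 1954]{hil} Hildreth, C. (1954). Point estimates of ordinates of concave functions. {\em J. Amer. Statist. Assoc.}, 49:598--619.

\bibitem[Kuosmanen, 2008]{kuo} Kuosmanen, T. (2008). Representation theorem for convex nonparametric least squares. {\em Econom. J.}, 11:308--325.

\bibitem[Kur et~al., 2024]{kggs} Kur, G., Gao, F., Guntuboyina, A., and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. {\em Ann. Statist.}, 52. arXiv:2006.02044.

\bibitem[Kur et~al., 2023]{kpr} Kur, G., Putterman, E., and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

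\bibitem[Lim and Glynn, 2012]{lg} Lim, E. and Glynn, P.~W. (2012). Consistency of multidimensional convex regression. {\em Oper. Res.}, 60:196--208.

\bibitem[Mammen, 1991]{mam} Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. {\em Ann. Statist.}, 19:741--759.

\bibitem[Mermin and Wagner, 1966]{mw} Mermin, N.~D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. {\em Phys. Rev. Lett.}, 17:1133--1136.

\bibitem[Richthammer, 2007]{rich} Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. {\em Comm. Math. Phys.}, 274:81--122.

\bibitem[Seijo and Sen, 2011]{ss} Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. {\em Ann. Statist.}, 39:1633--1657. References are to the version arXiv:1003.4765.

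\bibitem[Stone, 1982]{stone} Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. {\em Ann. Statist.}, 10:1040--1053.

\bibitem[Tsybakov, 2009]{tsy} Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Wang, 2026]{wang} Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
\end{thebibliography}
\end{document}
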